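\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\TN}{\mathcal T(\mathcal N)}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\title{Allpass Optimal Disturbance Rejection for Infinite Dimensional LTV Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study when the optimal closed loop $T_1-T_2QT_3$ of a linear time-varying (LTV) system can be chosen allpass, that is, a multiple of an isometry on the whole disturbance space. For compact data, Djouadi showed that the normalized optimal error is isometric on the range of a dual extremal operator, which may be one dimensional. Assuming that $T_2$ is bounded below, $T_3$ is onto and the optimum is nonzero, we give a necessary and sufficient condition for an allpass optimum in terms of the Hankel operators of the data. It covers all discrete time problems on the half line with finite dimensional controls and measurements, and general time sets under a nondegeneracy hypothesis. In the discrete case with $T_3$ invertible, it holds whenever the Hankel norms do not converge to the optimum, and no weaker bound on these norms suffices. For the one block problem over any nest in a separable Hilbert space, every level strictly above the optimum is attained by a multiple of a unitary operator. We also determine the nests for which this remains true at the optimal level, for all data satisfying a gap condition at the ends of the nest. These include the usual discrete and continuous time nests, and compact data with nonzero optimum satisfy the gap condition.
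\end{abstract}

\section*{Mathematical Preliminaries and Notation}
\begin{itemize}
\item Hilbert spaces are complex and separable, and $\cB(H,K)$ is the space of bounded operators from $H$ to $K$. A closed subspace and its orthogonal projection share a letter. Thus $EM$ is an operator, while $E(M)$ is the image of $M$. The dimension of a set of vectors is that of its linear span.
\item $z\xi^*$ is the operator $x\mapsto\langle x,\xi\rangle z$. For $D\ge0$, we have $\xi\xi^*\le D^2$ if and only if $\xi=Dv$ with $\|v\|\le1$. For $S\ge0$, we have $(Sx)(Sx)^*\le\langle Sx,x\rangle S$. A contraction $E$ is isometric on $L$ if and only if $(I-E^*E)L=0$.
\item Sets of operators carry the weak operator topology (WOT), in which closed balls are compact and metrizable.
\item A nest $\cN$ on $H\ne0$ is a totally ordered family of closed subspaces that contains $0$ and $H$ and is stable under intersections and closed spans. We write $\TN$ for the algebra of operators leaving its members invariant, $\cN^\perp=\{N^\perp:N\in\cN\}$, and
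\[
N_+=\bigwedge\{L\in\cN:L>N\},\qquad N_-=\bigvee\{L\in\cN:L<N\},
\]
with $H_+=H$ and $0_-=0$.
\item {\it Parrott's theorem} \cite{parrott}. Let $M\subset H$ and $N\subset K$ be closed subspaces. If a ``column'' $F:M\to K$ and a ``row'' $\Omega:H\to N^\perp$ are contractions with $N^\perp F=\Omega|_M$, then some contraction $E:H\to K$ satisfies $E|_M=F$ and $N^\perp E=\Omega$.
\end{itemize}

\section{Introduction}
In scalar $H^\infty$ optimization with continuous data, the optimal error has constant modulus. Adamjan, Arov and Krein also showed that a coset of $H^\infty$ in $L^\infty$ of norm less than one contains a unimodular function \cite{aak}. In both cases the error amplifies all inputs equally.

For LTV systems, $H^\infty$ is replaced by a nest algebra \cite{feintuch}. The optimal value and the existence of an optimal controller follow from Arveson's distance formula \cite{arveson,power} and from time-varying (TV) commutant lifting \cite{ffgk1,liulu}. The solutions have been parametrized for finite horizons \cite{bg} and in discrete time \cite{ffgk2}. On an infinite horizon a parametrization does not by itself decide whether an isometric solution exists. This question is delicate even for time-invariant liftings \cite{bdf}. It contains the causal factorization problem $I-T^*T=F^*F$, studied in \cite{ak2,akp}. Unitary operators lying in the nest algebra itself were studied in \cite{ak1,davidson}.

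The closest result to ours is the TV allpass theorem of Djouadi \cite[Theorem 2]{dj}. It concerns the approximation of a compact operator $R$ on $\ell^2$ by causal operators, with optimum $\mu>0$. Its conclusion is that $(R-Q_o)/\mu$, for an optimal $Q_o$, is isometric on the range of a dual extremal trace class operator. That range can be a single line, and the theorem says nothing about the other inputs.

In this paper we obtain the allpass property on the whole space. Throughout, $T_2$ is bounded below and $T_3$ is onto.
\begin{itemize}
\item Theorem \ref{t1} characterizes the four block problems that have an isometric solution at a given positive level, the optimal level included. No compactness is assumed. The characterization is complete in the discrete time setting of \cite{dj}. For general time sets it excludes a degenerate case, in which solutions are determined by their action before a fixed time.
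\item Theorem \ref{t2} gives, for invertible $T_3$, a sufficient condition involving only Hankel norms. It is much weaker than compactness, and is the best possible bound of its kind in discrete time.
\item Theorem \ref{t3} extends the unimodular coset theorem to every nest in a separable space. It also identifies the nests for which a gap at the ends always yields a unitary optimum. In particular, under the hypotheses of \cite[Theorem 2]{dj}, the error $(R-Q_o)/\mu$ can be chosen {\it unitary}.
\end{itemize}
To our knowledge these results are new. The proofs combine Parrott's theorem with a category argument. A model for the latter is Eisner's theorem that a typical unconstrained contraction is unitary \cite{eisner}.

Section \ref{s2} formulates the problem, and Section \ref{s3} collects completion lemmas. The three theorems are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}. Section \ref{s7} treats mixed sensitivity, and Section \ref{s8} concludes.

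\section{Problem Formulation}\label{s2}
Time is a nonempty totally ordered set $\mathbb T$, and $t\to\infty$ denotes the limit along its order. Let $H$, $K$, $U$, $Y$ be the spaces of disturbances, regulated outputs, controls and measurements. The controls and measurements that vanish before time $t$ form decreasing families of closed subspaces $U_t\subset U$ and $Y_t\subset Y$. We suppose that $\bigcap U_t=0$ and that $\bigcup Y_t$ is dense. An operator $Q\in\cB(Y,U)$ is {\it causal} if $Q(Y_t)\subset U_t$ for all $t$. Two such operators {\it agree before $s$} if their difference has range in $U_s$.

The {\it standard discrete case} is $\mathbb T=\{0,1,\dots\}$, $U=\ell^2(\mathbb C^p)$ and $Y=\ell^2(\mathbb C^q)$, with $1\le p,q<\infty$.

Given $T_1\in\cB(H,K)$, $T_2\in\cB(U,K)$ and $T_3\in\cB(H,Y)$, the optimal performance over all Youla parameters is
\[
\mu=\inf\{\|T_1-T_2QT_3\|:\ Q\text{ causal}\}.
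\]
Our standing assumption, which follows from assumption (A1) of \cite{dj}, is
\begin{center}
{\bf (A)} $T_2$ is bounded below and $T_3$ is onto.
\end{center}
The $T_i$ need not be causal, so the one block problem $T_2=T_3=I$ is included. Fix a level $\gamma>0$ with $\gamma\ge\mu$. The main case is $\gamma=\mu$. Let $\cQ_\gamma$ be the set of causal $Q$ with $\|T_1-T_2QT_3\|\le\gamma$. We call $Q\in\cQ_\gamma$ {\it allpass} if
\[
\|(T_1-T_2QT_3)w\|=\gamma\|w\|\qquad\text{for every }w\in H.
\]

Put
\[
R=T_1/\gamma,\qquad M_t=T_3^{-1}(Y_t),\qquad N_t=T_2(U_t),\qquad\Gamma_t=N_t^\perp RM_t .
\]
The $\Gamma_t$ are the normalized Hankel operators of the problem. A decreasing family of pairs of closed subspaces $(M_t,N_t)$ will be called a {\it chain}. By (A), our chain satisfies
\begin{equation}\label{ends}
\overline{\textstyle\bigcup M_t}=H,\qquad\textstyle\bigcap N_t=0 .
\end{equation}
If $X(M_t)\subset N_t$ for all $t$, then by (\ref{ends}) $X$ vanishes on $\ker T_3$ and has range in $T_2(U)$. Hence $X=T_2QT_3$ for a unique bounded $Q$, and this $Q$ is causal. Therefore $Q\mapsto(T_1-T_2QT_3)/\gamma$ is an affine homeomorphism of $\cQ_\gamma$ onto the compact convex set
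\begin{equation}\label{C}
\cC=\{E\in\cB(H,K):\ \|E\|\le1,\ N_t^\perp EM_t=\Gamma_t\text{ for all }t\}.
\end{equation}
Allpass parameters correspond to isometries, and agreement before $s$ corresponds to equality of the rows $N_s^\perp E$. Every chain satisfying (\ref{ends}) arises in this way, with $T_2=T_3=I$.

Our criterion uses two convex balanced sets, defined directly by the data:
\begin{align}
\cX&=\{\xi\in H:\ |\langle x,\xi\rangle|^2\le\|x\|^2-\|\Gamma_tx\|^2\text{ for all }t\text{ and }x\in M_t\},\label{X}\\
\cZ&=\{z\in K:\ |\langle y,z\rangle|^2\le\|y\|^2-\|\Gamma_t^*y\|^2\text{ for all }t\text{ and }y\in N_t^\perp\}.\label{Z}
\end{align}
By (\ref{ends}), their elements have norm at most one. We let $\cX_0$ be the norm closure of $\bigcup_t(\cX\cap M_t^\perp)$. It is convex, and so it is weakly closed.

\section{Contractive Completions}\label{s3}
The constraints in (\ref{C}) for $t\le s$ involve only the row $N_s^\perp E$. Those for $t\ge s$ involve only the column $EM_s$. We use this repeatedly to check membership in $\cC$.

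Part i) of the next lemma is the distance formula of \cite{arveson}, with the proof of \cite{power}; see also \cite{ffgk1}. It shows that $\cC\ne\emptyset$ and that
\[
\mu=\sup_t\sigma(t),\qquad\sigma(t):=\|N_t^\perp T_1M_t\| .
\]

\begin{lemma}\label{l1}
i) For any operator $R$ and any chain, the set (\ref{C}) is nonempty if and only if $\|\Gamma_t\|\le1$ for all $t$.

In the setting of Section \ref{s2} we also have the following.

ii) Given $E,F\in\cC$ and $s\in\mathbb T$, some $G\in\cC$ has $N_s^\perp G=N_s^\perp E$ and $GM_s=FM_s$.

iii) $\xi\in\cX$ if and only if $\xi\xi^*\le I-E^*E$ for some $E\in\cC$. Likewise, $z\in\cZ$ if and only if $zz^*\le I-EE^*$ for some $E\in\cC$.

iv) If $E,F\in\cC$, then $X=(E-F)/2$ maps the unit ball of $H$ into $\cZ$, and $X^*$ maps the unit ball of $K$ into $\cX$.
\end{lemma}
\pf i) Necessity is clear. For sufficiency, compactness reduces us to finitely many times $t_1<\dots<t_k$. Start with $E_1=\Gamma_{t_1}$. If the contraction $E_j$ meets the first $j$ constraints, apply Parrott's theorem to the row $N_{t_j}^\perp E_j$ and the column $\Gamma_{t_{j+1}}|_{M_{t_{j+1}}}$. The result meets the first $j+1$.

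ii) This is Parrott's theorem.

iii) The ``if'' parts are immediate. Given $\xi\in\cX$, apply i) to the operator $x\mapsto(Rx,\langle x,\xi\rangle)$ and the chain $(M_t,N_t\oplus0)$. By (\ref{ends}), the resulting contraction has the form $x\mapsto(Ex,\langle x,\xi\rangle)$ with $E\in\cC$. Given $z\in\cZ$, argue in the same way with $[R\ \ z]$ and the chain $(M_t\oplus\mathbb C,N_t)$.

iv) The midpoint $G=(E+F)/2$ satisfies $G^*G+X^*X\le I$ and $GG^*+XX^*\le I$. Now use iii). \eop

The next lemma continues a vector that satisfies (\ref{Z}) only up to a given time.

\begin{lemma}\label{l2}
Let $g\in K$ satisfy the inequalities in (\ref{Z}) for all $t\le b$, and let $F\in\cC$. There is $z\in\cZ$ such that $N_b^\perp z=N_b^\perp g$ and $[FM_b\ \ z]$ is a contraction.
\end{lemma}
\pf Apply Lemma \ref{l1} i) to $[R\ \ g]$ and the chain $(M_t\oplus\mathbb C,N_t)_{t\le b}$. We get a contraction $[E\ \ g']$, where $N_b^\perp g'=N_b^\perp g$ and $E$ meets the constraints for $t\le b$. Apply Parrott's theorem to the row $N_b^\perp[E\ \ g']$ and the column $F|_{M_b}$, defined on $M_b\oplus0$. This gives a contraction $[E'\ \ z]$ with $E'\in\cC$, $E'M_b=FM_b$ and $N_b^\perp z=N_b^\perp g$. By Lemma \ref{l1} iii), $z\in\cZ$. \eop

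The last lemma enlarges a subspace on which a contraction is isometric.

\begin{lemma}\label{l3}
Let $L\subset L'\subset H$ and $N\subset K$ be closed subspaces, and let the contraction $E$ be isometric on $L$. If $\dim(L'\ominus L)\le\dim(N\cap E(L)^\perp)$, there is a contraction $E'$, isometric on $L'$, with $E'L=EL$ and $N^\perp E'=N^\perp E$.
\end{lemma}
\pf Put $G=L'\ominus L$, $K_0=N\cap E(L)^\perp$ and $C=K_0^\perp E|_G$, and choose an isometry $J:G\to K_0$. Since $E(G)\perp E(L)$, the spaces $E(L)$, $C(G)$ and $K_0$ are mutually orthogonal. Define $F=E$ on $L$ and $F=C+J(I-C^*C)^{1/2}$ on $G$. Then $F$ is an isometry on $L'$ and $N^\perp F=N^\perp E|_{L'}$. Apply Parrott's theorem to $F$ and $N^\perp E$. \eop

\section{TV Allpass Property of the Optimum}\label{s4}
Consider the following conditions.
\begin{itemize}
\item[{\bf (C1)}] There is $c>0$ such that every $N_t$ contains some $z\in\cZ$ with $\|z\|\ge c$.
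\item[{\bf (C2)}] There is $c>0$ such that $c\cX\subset\cX_0$.
\end{itemize}
Informally, (C2) lets the controller collect a fixed fraction of the unused disturbance energy in finite time, and (C1) lets it release a fixed fraction of that energy arbitrarily late.

We call the problem {\it nondegenerate} if $\cZ\cap N_t\ne\{0\}$ for every $t$. If instead $\cZ\cap N_s=\{0\}$, then by Lemma \ref{l1} iv) two elements of $\cQ_\gamma$ that agree before $s$ are equal. In the standard discrete case this forces $\cQ_\gamma$ to be finite dimensional.

\begin{theorem}\label{t1}
Assume (A), and let $\gamma\ge\mu$, $\gamma>0$.
\begin{itemize}
\item[i)] If (C1) and (C2) hold, the allpass parameters form a dense $G_\delta$ subset of $\cQ_\gamma$. Moreover, every $Q\in\cQ_\gamma$ agrees before any prescribed time with an allpass parameter.
\item[ii)] A nondegenerate problem has an allpass parameter if and only if (C1) and (C2) hold. In that case both hold with $c=1/2$.
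\item[iii)] In the standard discrete case, suppose that $\cZ\cap N_s=\{0\}$. Then an allpass parameter exists if and only if
\begin{equation}\label{count}
\dim M_n(\cX)\le\dim(\cZ\cap N_n),\qquad0\le n\le s .
\end{equation}
\end{itemize}
\end{theorem}

The main step is the following estimate for the defect $\delta_x(E)=\|x\|^2-\|Ex\|^2$.

\begin{lemma}\label{l4}
Let (C1) and (C2) hold with a common constant $c\le1$. For $E\in\cC$, $x\in H$ and $s\in\mathbb T$, there is $E'\in\cC$ with $N_s^\perp E'=N_s^\perp E$ and
\[
\delta_x(E')\le(1-c^4/16)\,\delta_x(E)+\|N_sEx\|^2 .
\]
\end{lemma}
\pf We may assume $\delta:=\delta_x(E)>0$. Put $\xi=\delta^{-1/2}(I-E^*E)x$. Then $\xi\xi^*\le I-E^*E$, so $\xi\in\cX$, and $\langle x,\xi\rangle=\sqrt\delta$.

{\it Step 1.} We find $t\ge s$, $\zeta\in M_t^\perp$ and $E_1\in\cC$ with
\begin{equation}\label{step1}
N_s^\perp E_1=N_s^\perp E,\qquad\zeta\zeta^*\le I-E_1^*E_1,\qquad|\langle x,\zeta\rangle|\ge c\sqrt\delta/4 .
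\end{equation}
Let $D=(I-E^*N_s^\perp E)^{1/2}$ and $P=\overline{D(M_s)}$. Write $\xi=Dv$ with $\|v\|\le1$. By (C2), there are $t_k\ge s$ and $\eta_k\in\cX\cap M_{t_k}^\perp$ with $\eta_k\to c\xi$. For $m\in M_s$ we have $\|Dm\|^2=\|m\|^2-\|\Gamma_sm\|^2$. Hence (\ref{X}) provides $p_k\in P$, $\|p_k\|\le1$, such that
\[
\langle m,\eta_k\rangle=\langle Dm,p_k\rangle,\qquad m\in M_s .
\]
The left side tends to $c\langle Dm,v\rangle$, so $p_k\to cPv$ weakly. The vectors $v_k=(p_k+cP^\perp v)/2$ thus lie in the unit ball and tend weakly to $cv/2$. Take $\zeta=Dv_k$ and $t=t_k$, with $k$ so large that the last inequality in (\ref{step1}) holds. Then $\zeta\zeta^*\le D^2$ and $M_s\zeta=M_s\eta_k/2$. In particular $\zeta\perp M_t$.

Choose $F\in\cC$ with $\eta_k\eta_k^*\le I-F^*F$. The row $h\mapsto(N_s^\perp Eh,\langle h,\zeta\rangle)$ on $H$ and the column $m\mapsto(Fm,\langle m,\zeta\rangle)$ on $M_s$ are compatible contractions. Parrott's theorem gives a contraction $h\mapsto(E_1h,\langle h,\zeta\rangle)$, and $E_1\in\cC$ satisfies (\ref{step1}).

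{\it Step 2.} By (C1), choose $z\in N_t$ and $E_2\in\cC$ with $\|z\|\ge c$ and $zz^*\le I-E_2E_2^*$. Let $D_1=(I-E_1^*N_t^\perp E_1)^{1/2}$ and $P_1=\overline{D_1(M_t)}$. Write $\zeta=D_1u$ with $\|u\|\le1$. Since $\zeta\perp M_t$, we have $u\perp P_1$. For $m\in M_t$ and $\lambda\in\mathbb C$,
\[
\|N_tE_2m+\lambda z\|^2=\|E_2m+\lambda z\|^2-\|\Gamma_tm\|^2\le\|D_1m\|^2+|\lambda|^2 .
\]
So $\Lambda D_1m=N_tE_2m$ defines an operator $\Lambda:P_1\to N_t$, and $\Lambda P_1\pm zu^*$ are contractions with range in $N_t$. Therefore
\[
E_\pm=N_t^\perp E_1+(\Lambda P_1\pm zu^*)D_1
\]
are contractions. They have the row $N_t^\perp E_1$ and the column $E_2M_t$, so they belong to $\cC$. Since $E_+-E_-=2z\zeta^*$, one of them, say $E'$, satisfies $\|N_tE'x\|\ge c^2\sqrt\delta/4$. As $N_t\subset N_s$, we obtain $N_s^\perp E'=N_s^\perp E$ and
\[
\|E'x\|^2\ge\|N_s^\perp Ex\|^2+c^4\delta/16 .
\]
This is the required inequality. \eop

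\noindent{\bf Proof of Theorem \ref{t1}.}
i) Let $\cC_0$ be either $\cC$ or a slice $\{E\in\cC:N_r^\perp E=N_r^\perp E_0\}$, where $E_0\in\cC$. It is a compact metrizable space. Fix $x\in H$ and a nonempty open subset $O$ of $\cC_0$. For $E\in O$, the operators $E'$ of Lemma \ref{l4} lie in $\cC_0$ for large $s$. They tend to $E$ as $s\to\infty$, because $N_s\to0$ strongly. Hence
\[
\inf_O\delta_x\le(1-c^4/16)\inf_O\delta_x ,
\]
and the infimum is zero. Each set $\{E\in\cC_0:\delta_x(E)<1/k\}$ is thus dense. It is also open, since $E\mapsto\|Ex\|$ is lower semicontinuous. Intersect these sets over $k\ge1$ and over a countable dense set of vectors $x$. The intersection is the set of isometries in $\cC_0$, and Baire's theorem proves both assertions.

\medskip
ii) Sufficiency is part i). For necessity, let $V\in\cC$ be an isometry.

To prove (C1), fix $s$ and take $0\ne g\in\cZ\cap N_s$. Let $q_t$ be the least nonnegative constant such that
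\[
|\langle y,g\rangle|\le q_t\,(\|y\|^2-\|\Gamma_t^*y\|^2)^{1/2},\qquad y\in N_t^\perp .
\]
Then $\|g\|\le\sup q_t\le1$, so we can rescale $g$ to have $\sup q_t=1$. Choose $b$ with $q_b>1/2$. Necessarily $b>s$. Lemma \ref{l2} with $F=V$ gives $z\in\cZ$ with $N_b^\perp z=N_b^\perp g$, and so $z\in N_s$. Also $z\perp V(M_b)$, since $[VM_b\ \ z]$ is a contraction and $V$ is isometric. The projection of $y\in N_b^\perp$ onto $V(M_b)$ has norm $\|M_bV^*y\|=\|\Gamma_b^*y\|$. Consequently
\[
|\langle y,g\rangle|=|\langle y,z\rangle|\le\|z\|\,(\|y\|^2-\|\Gamma_b^*y\|^2)^{1/2},
\]
which gives $\|z\|\ge q_b>1/2$.

To prove (C2), let $\xi\in\cX$, and choose $E\in\cC$ with $\xi\xi^*\le\Delta:=I-E^*E$. Then $\xi=\Delta^{1/2}v$, with $v$ in the unit ball of the closed range of $\Delta^{1/2}$. So $\xi$ is a limit of vectors $\Delta x$ with $\langle\Delta x,x\rangle<1$. It suffices to show that $\Delta x/2\in\cX_0$ for such $x$.

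By Lemma \ref{l1} ii), choose $E_s\in\cC$ with $N_s^\perp E_s=N_s^\perp E$ and $E_sM_s=VM_s$. Put $\Delta_s=I-E_s^*E_s$, $X_s=E_s-E$ and $G_s=(E+E_s)/2$. Since $E_s\to E$,
\[
S_s:=\Delta_s+X_s^*X_s=I-E_s^*E-E^*E_s+E^*E\longrightarrow\Delta
\]
in the WOT. Moreover,
\[
4(I-G_s^*G_s)=2\Delta+2\Delta_s+X_s^*X_s\ge S_s .
\]
For $t\ge s$ put $S_{s,t}=\Delta_s+X_s^*N_t^\perp X_s$. Then $0\le S_{s,t}\le S_s$. Also $S_{s,t}M_t=0$, because $E_s$ is isometric on $M_s$ and $X_s(M_t)\subset N_t$. For large $s$ we have $\langle S_sx,x\rangle<1$, and then $\eta=S_{s,t}x/2$ satisfies
\[
\eta\eta^*\le S_{s,t}/4\le I-G_s^*G_s .
\]
Thus $\eta\in\cX\cap M_t^\perp$. Let $t\to\infty$ and then $s\to\infty$. Since $\cX_0$ is weakly closed, $\Delta x/2\in\cX_0$.

\medskip
iii) Let $V\in\cC$ be an isometry, and let $\xi_1,\dots,\xi_k\in\cX$ have linearly independent projections on $M_n$. Averaging the operators given by Lemma \ref{l1} iii), we get $E\in\cC$ with $I-E^*E\ge k^{-1}\sum\xi_j\xi_j^*$. If $Vx=Ex$, then $\|Ex\|=\|x\|$, so $x$ is orthogonal to every $\xi_j$. Hence $(V-E)M_n$ has rank at least $k$. By Lemma \ref{l1} iv), its range lies in the span of $\cZ\cap N_n$. This proves (\ref{count}).

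Conversely, assume (\ref{count}). For every $E\in\cC$, the range of $I-E^*E$ lies in the span of $\cX$. Since $M_s(\cX)=\{0\}$, every $E\in\cC$ is isometric on $M_s$. We proceed by downward induction to $M_0=H$.

Let $n<s$. Among the $E\in\cC$ that are isometric on $M_{n+1}$, choose one for which $L=M_n\cap\ker(I-E^*E)$ has least codimension in $M_n$. This codimension is finite. Suppose $L\ne M_n$. By Lemma \ref{l3} and minimality, $N_n\cap E(L)^\perp=0$. That is, $LE^*$ is injective on $N_n$.

Every $z\in\cZ$ has the form $(I-FF^*)^{1/2}v$ with $F\in\cC$. Hence
\[
E^*z=(I-F^*F)^{1/2}F^*v+(E-F)^*z
\]
belongs to the span of $\cX$. It follows that $\dim L(\cX)\ge d:=\dim(\cZ\cap N_n)$. Here $d\le\dim(N_n\ominus N_s)<\infty$, because $\cZ$ is convex and balanced and meets $N_s$ only in $0$.

The projection $L$ maps the span of $M_n(\cX)$ onto that of $L(\cX)$. For $x\in M_n\setminus L$, it annihilates the nonzero vector $M_n(I-E^*E)x$. So $\dim M_n(\cX)>d$, contrary to (\ref{count}). Therefore $L=M_n$. \eop

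\noindent{\bf Example.} On scalar $\ell^2$, let $T_2$ be the unit delay, $T_3=I$ and $T_1={\rm diag}(d_n)$, where $0<d_n<1$ and $d_n\to1$. Then $\mu=1$. At this level $\cX$ and $\cZ$ are given by
\[
\frac{|\xi_n|^2}{1-d_n^2}+\sum_{j>n}|\xi_j|^2\le1,\qquad
\sum_{j<n}|z_j|^2+\frac{|z_n|^2}{1-d_n^2}\le1\qquad(n\ge0).
\]
The set $\cX$ is stable under truncation, so (C2) holds. The maximum of $\|z\|^2$ on $\cZ\cap N_n$ is $1-\prod_{j>n}d_j^2>0$. Hence an allpass optimum exists if and only if $\sum(1-d_n)=\infty$.

\section{A Test in Terms of Hankel Norms}\label{s5}
Conditions (C1) and (C2) can often be verified from the numbers $\|\Gamma_t\|$ alone. Consider the condition
\begin{itemize}
\item[{\bf (S)}] There is $\rho<1$ such that, for every $s$, there are $b>a\ge s$ with $N_a\ne N_b$ and $\|\Gamma_t\|\le\rho$ for $a<t\le b$.
\end{itemize}
In the standard discrete case, (S) says that $\liminf\sigma(n)<\gamma$. At the optimal level this means only that $\sigma(n)$ does not converge to $\mu$. For any time set, if $\bigcap M_t=0$, all $U_t\ne0$ and $T_1$ is compact, then $\sigma(t)\to0$ and (S) holds.

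\begin{theorem}\label{t2}
i) Assume (A), (S) and $\bigcap M_t=0$. Then (C1) and (C2) hold, and so do the conclusions of Theorem \ref{t1} i). In particular, in the standard discrete case with $T_2$ bounded below and $T_3$ invertible, an allpass optimum exists whenever $\liminf\sigma(n)<\mu$.

ii) Let $0<s_n\le1$ and $s_n\to1$. There is a problem on scalar $\ell^2$, with $T_1$ diagonal, $T_2$ a causal isometry and $T_3=I$, such that $\mu=1$, $\sigma(n)\le s_n$ for all $n$, and no optimal parameter is allpass.
\end{theorem}
\pf i) Take $a,b$ as in (S), and $g\in N_a\ominus N_b$ of norm $(1-\rho^2)^{1/2}$. The inequalities in (\ref{Z}) hold for $t\le a$ because $g\in N_t$, and for $a<t\le b$ because $\|\Gamma_t\|\le\rho$. Lemma \ref{l2} gives $z\in\cZ\cap N_a$ with $\|z\|\ge\|g\|$. This proves (C1).

Let $\xi\in\cX$, and choose $E\in\cC$ with $\xi\xi^*\le I-E^*E$. Put $D=(I-E^*N_b^\perp E)^{1/2}$ and $P=\overline{D(M_b)}$. Write $\xi=Dv$ with $\|v\|\le1$, and set $\eta=DP^\perp v$. Since $\eta\perp M_b$, it satisfies (\ref{X}) for $t\ge b$. Since $\eta\eta^*\le D^2$, it satisfies (\ref{X}) for $t\le b$. So $\eta\in\cX\cap M_b^\perp$. For $m\in M_b$ we have $\|Dm\|\ge(1-\rho^2)^{1/2}\|m\|$ and $\langle Dm,v\rangle=\langle m,\xi\rangle$. Hence
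\[
\|\xi-\eta\|\le\|Pv\|\le(1-\rho^2)^{-1/2}\|M_b\xi\| .
\]
The right side is arbitrarily small for large $b$. Thus $\cX=\cX_0$.

ii) Choose $0<d_0\le d_1\le\dots<1$ with $d_0\le\inf s_n$ and $\prod d_k>0$. Divide the time axis into consecutive finite blocks $I_0,I_1,\dots$ of increasing length, such that $s_n\ge d_k$ on $I_k$. Let $G_k=\ell^2(I_k)$, and let $V_k:G_k\to G_{k+1}$ be isometries taking standard basis vectors to standard basis vectors. Put
\[
T_2=\sum V_kG_k,\qquad R_0=\sum d_kV_k^*G_{k+1},\qquad T_1=T_2R_0 .
\]
Then $T_1$ is diagonal, and the closed loop is $T_2(R_0-Q)$. The number $\sigma(n)=\|U_n^\perp R_0U_n\|$ is at most $d_k$ on $I_k$, and equals $d_k$ at the first point of $I_{k+1}$. So $\mu=1$ and $\sigma(n)\le s_n$.

Let $E=R_0-Q$ be a contraction, with $Q$ causal, and let $x\in G_0$ be a unit vector. Put $u_k=G_kEx$ and $r_k=1-\sum_{j<k}\|u_j\|^2$. Applying $E$ to $x+\lambda V_ku_k$, with $\lambda$ real, and keeping the blocks $0,\dots,k$ of the output gives
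\[
\bigl((1+\lambda d_k)^2-\lambda^2\bigr)\|u_k\|^2\le r_k .
\]
For $\lambda=d_k/(1-d_k^2)$ this reads $\|u_k\|^2\le(1-d_k^2)r_k$, or $r_{k+1}\ge d_k^2r_k$. Thus $1-\|Ex\|^2\ge\prod d_k^2>0$. \eop

\section{Unitary Errors over Arbitrary Nests}\label{s6}
We now consider the one block problem. Let $\cN$ be any nest on $H$, let $R\in\cB(H,H)$, and put
\[
\sigma(N)=\|N^\perp RN\|,\qquad\mu={\rm dist}(R,\TN)=\sup_{N\in\cN}\sigma(N).
\]
The Hankel norms at the two ends of the nest are measured by
\[
\nu_0(R,\cN)=\sup_{L\ne0}\ \inf_{A<B\le L}\ \sup_{A\le N<B}\sigma(N),\qquad
\nu=\max\{\nu_0(R,\cN),\,\nu_0(R^*,\cN^\perp)\},
\]
where $L,A,B,N$ range over $\cN$. If $0_+\ne0$, then $\nu_0(R,\cN)=0$. If $R$ is compact, then $\nu=0$ for every nest. For the causal nest of $\ell^2$, $\nu$ is the lower limit of the sequence of Hankel norms.

Call $\cN$ {\it elementary} if its finite dimensional members have dense span. Call it {\it open} if $0_+=0$, or if $N_+$ is infinite dimensional for some finite dimensional $N\in\cN$. The latter notion relaxes the condition that $0_+$ be zero or infinite dimensional, which appears in the Russo--Dye theorem for nest algebras \cite{ak1,davidson}.

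\begin{theorem}\label{t3}
Let $\cN$ be a nest on a separable Hilbert space.
\begin{itemize}
\item[i)] For every $R$ and every $\gamma>\mu$, there is $Q\in\TN$ such that $(R-Q)/\gamma$ is unitary.
\item[ii)] The following are equivalent.
\begin{itemize}
\item[a)] For every $R$ with $\nu<\mu$, there is $Q\in\TN$ such that $(R-Q)/\mu$ is unitary.
\item[b)] One of $\cN$, $\cN^\perp$ is elementary, or both are open.
\end{itemize}
\end{itemize}
\end{theorem}
\pf We prove i) and the implication b)$\Rightarrow$a) together, and refer to them as cases (I) and (II). After scaling, $\mu<1$ in case (I), and $\nu<\mu=1$ in case (II). Let $\cC$ be the set (\ref{C}) for the chain $(N,N)_{N\in\cN}$, smaller subspaces counting as later times. We need a unitary in $\cC$.

\medskip
{\it Step 1. Finite dimensional atoms.} Put $A_0=0$. Set $A_{\alpha+1}=(A_\alpha)_+$ as long as $0<\dim((A_\alpha)_+\ominus A_\alpha)<\infty$, and take closed spans at limit ordinals. We construct $E_\alpha\in\cC$, isometric on $A_\alpha$ and equal to $E_\beta$ on $A_\beta$ for $\beta<\alpha$, such that the compression $C_\alpha=A_\alpha E_\alpha|_{A_\alpha}$ is Fredholm of index zero. We do this for all $\alpha$ that are reached in case (I), and for the finite ones in case (II). Note that
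\begin{equation}\label{below}
\|C_\alpha x\|^2\ge(1-\sigma(A_\alpha)^2)\|x\|^2,\qquad x\in A_\alpha .
\end{equation}
So if $\sigma(A_\alpha)<1$, index zero makes $C_\alpha$ invertible, and $C_\alpha^*$ obeys the same lower bound.

Start with any $E_0\in\cC$. At a successor stage, the operator $A_\alpha E_\alpha^*:A_{\alpha+1}\to A_\alpha$ has index $\dim(A_{\alpha+1}\ominus A_\alpha)$. Its kernel $A_{\alpha+1}\cap E_\alpha(A_\alpha)^\perp$ has at least this dimension. Lemma \ref{l3}, with $L=A_\alpha$ and $L'=N=A_{\alpha+1}$, gives $E_{\alpha+1}\in\cC$. The new compression is a finite rank perturbation of $C_\alpha\oplus I$, so it has index zero.

At a limit stage $\lambda$ we use an argument familiar from quasitriangularity \cite{halmos}. Let $E_\lambda$ be a cluster point of $(E_\alpha)_{\alpha<\lambda}$. It agrees with each $E_\alpha$ on $A_\alpha$, so it is isometric on $A_\lambda$. Suppose that $\sigma(A_\alpha)\le\rho<1$ for a cofinal set of $\alpha<\lambda$. For these $\alpha$,
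\[
\|A_\alpha E_\lambda^*A_\alpha y\|\ge(1-\rho^2)^{1/2}\|A_\alpha y\| .
\]
Passing to the limit shows that $C_\lambda^*$ is bounded below, so $C_\lambda$ is onto. In case (I), $C_\lambda$ is then invertible by (\ref{below}), and the induction continues.

This already settles case (II) for an elementary nest. If $\dim H<\infty$, we reach an isometry of $H$. Otherwise $A_\omega=H$ and $\liminf\sigma(A_n)\le\nu<1$, so the limit argument makes $E_\omega$ a surjective isometry. If $\cN^\perp$ is elementary, take adjoints. From now on, in case (II), both nests are open.

\medskip
{\it Step 2. Removing the two ends.} In case (I), let $A$ be the last $A_\alpha$. Run Step 1 also for $(R^*,\cN^\perp)$, stopping if $A^\perp$ is reached, and call the last member $B^\perp$. The recursion skips no member, so $A\le B$.

In case (II), let $A=0$ if $0_+=0$. Otherwise let $A$ be the finite dimensional member with $A_+$ infinite dimensional. Define $B^\perp$ in the same way from $\cN^\perp$. Then $A$ and $B^\perp$ are finite dimensional while $H$ is not, so $A<B$.

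In both cases, if $A<B$, each of $A_+\ominus A$ and $B\ominus B_-$ is zero or infinite dimensional. By Step 1 and Lemma \ref{l1} ii), there is $E\in\cC$ such that $E$ is isometric on $A$ and $E^*$ is isometric on $B^\perp$. In case (I), the compressions of this $E$ to $A$ and to $B^\perp$ are invertible. Put
\[
H'=\{x\in A^\perp:Ex\in B\},\qquad K'=\{y\in B:E^*y\in A^\perp\}.
\]
Their orthogonal complements are the closures of $A+E^*(B^\perp)$ and $E(A)+B^\perp$, and $E$ maps the first unitarily onto the second. Hence $E=V\oplus R'$, with $V$ unitary and $R':H'\to K'$ a contraction. If $A=B$, invertibility of the compressions gives $H'=K'=0$, and we are done. Assume $A<B$.

\medskip
{\it Step 3. The reduced chain.} For $A<N<B$ define
\[
M'_N=H'\ominus(H'\cap N^\perp),\qquad N'_N=K'\cap N .
\]
We claim that
\begin{equation}\label{red}
\|(K'\ominus N'_N)R'M'_N\|\le\sigma(N).
\end{equation}
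Let $x\in N$ and $y\in N^\perp$. Write $x=x'+x''$ and $y=y'+y''$, where $x'=H'x$ and $y'=K'y$. Then
\begin{align*}
(1-\sigma(N))(\|x'\|^2+\|y'\|^2)&\le\|x\|^2+\|y\|^2-2\,{\rm Re}\langle Ex,y\rangle\\
&=\|x'\|^2+\|y'\|^2-2\,{\rm Re}\langle R'x',y'\rangle+\|Vx''-y''\|^2 .
\end{align*}
We may add vectors of $A$ to $x$, and vectors of $B^\perp$ to $y$, without changing $x'$ or $y'$. This makes the last term arbitrarily small, because $E(A)+B^\perp$ is dense in $(K')^\perp$. Therefore
\[
2\,{\rm Re}\langle R'x',y'\rangle\le\sigma(N)(\|x'\|^2+\|y'\|^2).
\]
The vectors $x'$ are dense in $M'_N$, and the vectors $y'$ are dense in $K'\ominus N'_N$. This proves (\ref{red}).

\medskip
{\it Step 4. The ends of the reduced chain.} For $A\le N\le B$ we have $K'\cap N=\{y\in N:AE^*y=0\}$. In case (I), the projection $A^\perp$ maps this space bijectively onto $N\ominus A$. In case (II), it has finite codimension in $N$.

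If $A_+\ne A$, it follows that $K'\cap A_+$ is infinite dimensional. Choose closed subspaces $G_k$ of it, strictly decreasing to $0$, and append the pairs $(0,G_k)$ at the late end of the chain $(M'_N,N'_N)$. Their Hankel operators vanish, so (S) holds.

Suppose instead that $A_+=A$. In case (II) this means $A=0$, so that $N'_N=N$. In both cases $N'_N$ decreases strictly to $0$ as $N\downarrow A$. Also $M'_N\downarrow0$, since $\bigcup_{N>A}(H'\cap N^\perp)$ is dense in $H'$. Indeed, in case (I), $H'$ is the graph of a bounded operator from $B\ominus A$ to $B^\perp$, and $H'\cap N^\perp$ is the part of the graph over $B\ominus N$. In case (II), we are intersecting a dense subspace of $H$ with the closed subspace $H'$ of finite codimension. Condition (S) follows from (\ref{red}), using $\mu<1$ in case (I) and $\nu<1$ in case (II). In the latter case, an interval starting at $0$ in the definition of $\nu_0$ can be shortened to start at a nonzero member.

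The construction is symmetric under
\[
(E,\cN,A,B,H',K')\longmapsto(E^*,\cN^\perp,B^\perp,A^\perp,K',H').
\]
So we treat the early end in the same way. If $B_-\ne B$, we append there pairs $(H'\ominus G'_k,K')$, with $G'_k\subset H'\cap(B_-)^\perp$ strictly decreasing to $0$.

The resulting family $(M',N')$ is a chain. Both it and the reversed adjoint chain $(K'\ominus N',H'\ominus M')$ satisfy (\ref{ends}) and the hypotheses of Theorem \ref{t2} i), for $R'$ and $(R')^*$ respectively. In the set (\ref{C}) of the reduced problem, the isometries and the coisometries therefore both form dense $G_\delta$ sets. Hence that set contains a unitary $W:H'\to K'$.

The operator $(W-R')H'$ vanishes on $A$, has range in $B$, and maps $N$ into $N'_N\subset N$ for $A<N<B$. So it belongs to $\TN$, and $V\oplus W$ is a unitary in $\cC$.

\medskip
{\it Step 5. a) implies b).} Suppose b) fails. By symmetry we may assume that $\cN$ is neither open nor elementary. Let $A$ now be the closed span of its finite dimensional members. Then $0\ne A\ne H$. We construct $R$ with $\nu=0$ and $\mu=1$ for which $\cC$ contains no isometry.

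Suppose first that $A_+=A$. Choose members $H>L_0>L_1>\cdots$ with intersection $A$. Passing to a subsequence, we may assume that the dimensions of $G_k=L_k\ominus L_{k+1}$ are nondecreasing. Let $J$ be an isometry of $L_0\ominus A$ with $J(G_k)\subset G_{k+1}$, and let $R=J^*$, extended by zero. Then $\mu=1$. Also $\nu=0$, since $\sigma(N)=0$ for $N\le A$ and for $N\ge L_0$.

An isometry $E\in\cC$ maps each finite dimensional member into itself, hence onto itself, so $E(A)=A$. For $y\in G_k$ we have $L_{k+1}^\perp EJy=y$, which forces $EJy=y$. Thus $E$ maps $A\oplus{\rm ran}\,J$ onto $L_0$. But $G_0$ is orthogonal to this subspace, and $E(G_0)\subset L_0$. This is a contradiction.

Suppose next that $G=A_+\ominus A\ne0$. Since $\cN$ is not open, $A$ is infinite dimensional. Take an orthonormal basis of $A$ adapted to the finite dimensional members. Let $J:G\to A$ be an isometry sending an orthonormal basis of $G$ to vectors with disjoint infinite supports. Its range meets each finite dimensional member only in $0$. Let $R=J^*$, extended by zero. Then $\mu=\sigma(A)=1$. Also $\nu=0$, since $0_+\ne0$ and $\sigma(N)=0$ for $N>A$.

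An isometry $E\in\cC$ satisfies $EJy=y$ for $y\in G$. If $N\in\cN$ is finite dimensional, then $E(N)\subset N\oplus G$. Moreover $NE|_N$ is injective, because $Ex\in G$ implies $x\in{\rm ran}\,J$. So $NE|_N$ is onto $N$, and $E(A)\supset N\oplus G$. It follows that $E(A)\supset A_+\supset E(G)$, which contradicts injectivity of $E$. \eop

When $\dim G=1$, the last operator $R$ has rank one. Thus some restriction on the nest is needed at the optimal level, even for compact data. The usual time sets are not affected. The causal nest of $\ell^2$ has an elementary complement, while for $\ell^2(\mathbb Z)$ and for continuous nests both ends are open.

\begin{corollary}\label{c1}
Let $\cN$ be the causal nest of $\ell^2$, of $\ell^2(\mathbb Z)$, or of $L^2$ on an interval. If $\nu<\mu$, and in particular if $R$ is compact and not causal, then $(R-Q_o)/\mu$ is unitary for some optimal causal $Q_o$.
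\end{corollary}

For compact $R$ on $\ell^2$, this strengthens the allpass assertion of \cite[Theorem 2]{dj}. The parameter $Q_o$ is then necessarily noncompact, so it differs from the compact parameters considered in \cite[Section 5]{dj}.

\section{The Mixed Sensitivity Problem}\label{s7}
Let the plant $P$ and the weights $W_1,W_2$ be bounded causal operators on $\ell^2$ or on $L^2(0,\infty)$. The mixed sensitivity problem has the data
\[
T_1=\begin{pmatrix}W_1\\0\end{pmatrix},\qquad
T_2=\begin{pmatrix}W_1\\W_2\end{pmatrix}P,\qquad T_3=I .
\]
Theorem \ref{t2} i) applies directly and gives the following.

\begin{corollary}\label{c2}
Suppose that $T_2$ is bounded below, $\mu>0$, and (S) holds at $\gamma=\mu$. The last condition is satisfied if $W_1$ is compact. Then every optimal parameter agrees before any prescribed time with an optimal $Q_o$ such that
\[
\|W_1(I-PQ_o)w\|^2+\|W_2PQ_ow\|^2=\mu^2\|w\|^2\qquad\text{for all }w .
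\]
\end{corollary}

The corresponding statement in \cite[Section 9]{dj} assumes both compactness and that $\mu$ exceeds the noncausal optimum. For the existence of an allpass optimum, the first assumption can be replaced by (S), and the second is not needed.

\section{Conclusion}\label{s8}
Under assumption (A), the existence of an allpass optimum at a positive level is decided by the sets $\cX$ and $\cZ$. This holds for every standard discrete problem, and for nondegenerate problems on general time sets. In the nondegenerate case, one allpass solution forces a dense $G_\delta$ set of them. For the one block problem, unitary normalized errors exist at all levels above the optimum. Under the gap condition $\nu<\mu$, they always exist at the optimum exactly for the nests in Theorem \ref{t3} ii).

Two questions are not settled here. One is the degenerate case on general time sets. The other is an exact criterion for a given operator $R$ to have a unitary, rather than an isometric, normalized optimal error.

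\end{document}
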